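# WEAK* CLOSED SUBGRADIENT MULTIFUNCTIONS AND COMPACTLY LIPSCHITZIAN MAPPINGS IN GENERAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Glover proved that $(\lambda,x)\to\partial(\lambda f)(x)$ is sequentially weak* closed whenever $f:X\to Y$ is locally compactly Lipschitzian. We show that, for a locally Lipschitz mapping between arbitrary Banach spaces, this closedness persists under all compactly Lipschitzian perturbations exactly when $f$ is $w^*$-strictly Lipschitzian. If $Y$ lacks the Schur property, the converse of Glover's theorem holds if and only if the dual ball of $X$ is weak* sequentially compact and $Y$ is a Gelfand–Phillips space. For such $Y$, whenever the converse fails there is a counterexample which is compactly Lipschitzian at no point. We also characterise the spaces $Y$ for which the converse holds for every $X$. They include $\ell_1$ but not every Schur space. The results are applied to Fritz John conditions for cone-constrained programs.

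## 0. INTRODUCTION

Multiplier rules for programs with a Lipschitz constraint $f:X\to Y$ are often proved by passing to weak* limits in relations $w_i\in\partial(\lambda_if)(x_i)$. Glover [7, Theorem 1] justified this step for the compactly Lipschitzian mappings of Thibault [19]. The present paper asks how far that hypothesis can be weakened, and when it is necessary.

Several related results are known. Versions for the approximate subdifferential appear in Jourani and Thibault [11] and Glover and Craven [8]. Ioffe [10] related directional compactness to the scalarisation of approximate coderivatives, which are defined by topological rather than sequential limits. The closest sequential results are those of Ngai, Luc and Théra [14] and Mordukhovich [13, Section 3.1.3]. The latter defines the class of $w^*$-strictly Lipschitzian mappings and shows that it reduces to Thibault's class if the dual ball of $Y$ is weak* sequentially compact. For Asplund spaces it characterises this class by a closure condition on Fréchet coderivatives at the zero multiplier [13, Lemma 3.27]. See [12] for a recent use of that result.

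We work in arbitrary Banach spaces and prove three main theorems.

Theorem 1 identifies the $w^*$-strictly Lipschitzian mappings as the largest class, closed under addition and containing Thibault's, for which Glover's conclusion holds. The sufficiency is a short adaptation of the arguments in [7, 13]. The new part is the necessity, which uses no compactness in either dual space.

Theorem 2 settles the converse of Glover's theorem for every pair $(X,Y)$ in which $Y$ lacks the Schur property. Either closedness and the compactly Lipschitzian property agree at each point, or some Lipschitz mapping has the first property everywhere and the second nowhere. The second alternative occurs even for mappings from $\ell_\infty$ to Hilbert space.

Theorem 3 characterises, by a linear condition, the spaces $Y$ for which the converse holds for every $X$. The only pairs not classified individually are those in which $Y$ is a Schur space failing this condition and the dual ball of $X$ is not weak* sequentially compact.

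Limited sets, which play a central part below, have been used in other questions of differentiability; see [1, 2].

## 1. MAIN RESULTS

Let $X$ and $Y$ be nonzero real Banach spaces with duals $X'$ and $Y'$, and let $B_{X'}$ be the closed unit ball of $X'$. The mapping $f:X\to Y$ is always locally Lipschitz. We write $\partial\varphi(x)$ and $\varphi^\circ(x,v)$ for Clarke's subgradient and directional derivative. We use freely the sum and product rules, Lebourg's mean value theorem and the upper semicontinuity of $\varphi^\circ(\cdot,v)$, all from [5]. Put
$$q_f(x,t;v)=t^{-1}[f(x+tv)-f(x)].$$
A *quotient sequence at $a$*, in the direction $v$, is a sequence $q_n=q_f(x_n,t_n;v)$ with $x_n\to a$ and $0<t_n\to0$. Such sequences are bounded.

**DEFINITION:** The mapping $f$ is

- *compactly Lipschitzian at $a$* if every quotient sequence at $a$ is relatively norm compact;
- *$w^*$-strictly Lipschitzian at $a$* [13, Definition 3.25] if $\mu_n(q_n)\to0$ for every quotient sequence $(q_n)$ at $a$ and every weak* null sequence $(\mu_n)$ in $Y'$;
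- *weak\* closed at $a$* if, for sequences $x_i\to a$, $\lambda_i\xrightarrow{w^*}\lambda$ and $w_i\xrightarrow{w^*}w$ with $w_i\in\partial(\lambda_if)(x_i)$, we have $w\in\partial(\lambda f)(a)$.

When no point is named, the property is required at every point.

The first definition is equivalent to the one used in [7]; see [20]. Indeed, if it holds, the set $K(v)$ of norm limits of quotient sequences in the direction $v$ is nonempty and, by a diagonal argument, compact. Moreover
$$d(q_f(x,t;v),K(v))\to0\quad\text{as }x\to a,\ t\downarrow0. \tag{1}$$
These sets serve as the compact sets in [7].

A bounded subset of $Y$ is *limited* if every weak* null sequence in $Y'$ converges uniformly on it. Relatively compact sets are limited, and $Y$ is a *Gelfand–Phillips space* if the converse holds. Separable, reflexive and Schur spaces are Gelfand–Phillips, while $\ell_\infty$ is not. Passing to subsequences shows that $f$ is $w^*$-strictly Lipschitzian at $a$ exactly when its quotient sequences at $a$ are limited. Thus the first property in the definition implies the second, and the two agree when $Y$ is Gelfand–Phillips.

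**THEOREM 1.** *Let $X$ and $Y$ be arbitrary Banach spaces, let $f:X\to Y$ be locally Lipschitz, and fix $a\in X$ and $0\ne y\in Y$. The following are equivalent.*

*(i) $f$ is $w^*$-strictly Lipschitzian at $a$.*

*(ii) $f+g$ is weak\* closed at $a$ for every compactly Lipschitzian $g:X\to Y$.*

*(iii) $f+\varphi(\cdot)y$ is weak\* closed at $a$ for every Lipschitz $\varphi:X\to\mathbb R$.*

*If $B_{X'}$ is weak\* sequentially compact, they are also equivalent to weak\* closedness of $f$ at $a$.*

**PROOF:** Assume (i). Take sequences as in the definition of closedness, put $\mu_i=\lambda_i-\lambda$, and fix $v\in X$. Choose $z_i$ and $t_i>0$ with $\|z_i-x_i\|+t_i<1/i$ and
$$(\mu_if)^\circ(x_i,v)\le\mu_i(q_f(z_i,t_i;v))+1/i.$$
The right side tends to zero. Since $w_i(v)\le(\lambda f)^\circ(x_i,v)+(\mu_if)^\circ(x_i,v)$, we obtain $w(v)\le(\lambda f)^\circ(a,v)$. Hence $f$ is weak* closed at $a$. Condition (i) is preserved on adding a compactly Lipschitzian mapping, so (ii) follows. Clearly (ii) implies (iii).

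Now suppose that (i) fails. There are $v\ne0$, a quotient sequence $q_n=q_f(x_n,t_n;v)$ and a weak* null sequence $(\mu_n)$ with
$$\inf_n\mu_n(q_n)>0. \tag{2}$$
We may assume that all the segments $[x_n,x_n+t_nv]$ lie in an open ball about $a$ on which $f$ has Lipschitz constant $L$. Choose $\lambda\in Y'$ with $\lambda(y)=1$ and set
$$\lambda_n=\lambda+R\,(\mu_n-\mu_n(y)\lambda).$$
Then $\lambda_n\xrightarrow{w^*}\lambda$ and $\lambda_n(y)=1$. Taking $R$ large and discarding finitely many terms, we have
$$\lambda_n(q_n)\ge L\|\lambda\|\|v\|+1.$$
The Lipschitz function $s\mapsto\lambda_nf(x_n+sv)$ has a derivative $c_n\ge\lambda_n(q_n)$ at some $s_n\in(0,t_n)$. Put $z_n=x_n+s_nv$. The sequence $(c_n)$ is bounded, so we may assume that $c_n\to c>L\|\lambda\|\|v\|$.

Choose $u\in X'$ with $u(v)=1$ and let $Px=x-u(x)v$. After passing to a subsequence, either $Pz_n=Pa$ for all $n$ or $Pz_n\ne Pa$ for all $n$. Since $Pz_n\to Pa$, in both cases each point of $D=\{Pz_n:n\ge1\}$ is isolated in $D$. Define
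$$k=L\sup_n\|\lambda_n\|,\qquad\varphi(x)=k\,d(Px,D),\qquad\tilde f=f+\varphi(\cdot)y.$$
For fixed $n$ and $e\in X$, and small $t>0$, we have $\varphi(z_n)=0$ and $\varphi(z_n+te)=kt\|Pe\|$. By the choice of $k$,
$$\lambda_n\tilde f(z_n+te)-\lambda_n\tilde f(z_n)\ge\lambda_nf(z_n+tu(e)v)-\lambda_nf(z_n)=tc_nu(e)+o(t).$$
Therefore $c_nu\in\partial(\lambda_n\tilde f)(z_n)$. However, $\varphi$ is constant on lines parallel to $v$, so
$$(\lambda\tilde f)^\circ(a,v)=(\lambda f)^\circ(a,v)\le L\|\lambda\|\|v\|<c.$$
Thus $cu\notin\partial(\lambda\tilde f)(a)$, and (iii) fails.

Finally, (2) and the mean value theorem give points $z_n'\to a$ and a bounded sequence $w_n\in\partial(\mu_nf)(z_n')$ with $\inf_nw_n(v)>0$. If $B_{X'}$ is weak* sequentially compact, a subsequence of $(w_n)$ has a nonzero weak* limit. Since $\partial(0f)(a)=\{0\}$, the mapping $f$ is then not weak* closed at $a$. □

**REMARK.** We next ask when closedness of $f$ alone forces it to be compactly Lipschitzian. The counterexamples will be assembled from scalar functions whose large subgradients occur on disjoint sets.

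**LEMMA 1.** *Let $(u_n)$ be bounded in $X'$, and let $v\in X$ satisfy $u_n(v)=1$ for all $n$. There are Lipschitz functions $\varphi_n:X\to[-2^{-n},2^{-n}]$, pairwise disjoint sets $F_n\subseteq X$, and norm compact sets $W_n\subseteq2^{-n}B_{X'}$ containing zero, such that:*

*(a) $\partial\varphi_n(x)\subseteq[-1,1]u_n+W_n$ for $x\in F_n$, and $\partial\varphi_n(x)\subseteq W_n$ for $x\notin F_n$;*

*(b) for every $a\in X$ and $n\ge2$, the function $s\mapsto\varphi_n(a+sv)$ has derivative $1$ at some point of $[0,2/n]$.*

**PROOF:** Take a compact nowhere dense set $\Gamma_0\subset(0,1/2)$ of positive measure. Put $\Gamma=(\Gamma_0\cup-\Gamma_0)+\mathbb Z$ and
$$\theta(s)=\int_0^s\big(1_{\Gamma_0+\mathbb Z}-1_{-\Gamma_0+\mathbb Z}\big)(r)\,dr.$$
The function $\theta$ is 1-periodic, 1-Lipschitz and bounded by 1. It is locally constant off the closed nowhere dense set $\Gamma$, and $\theta'(s_0)=1$ for some $s_0$.

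We define numbers $\varepsilon_n>0$ and Lipschitz functions $b_n:X\to[0,1]$ inductively, beginning with $\varepsilon_1=1/2$ and $b_1=1$. For $n\ge2$, consider
$$(r_1,\dots,r_{n-1})\mapsto\max_{0\le s\le1/n}\ \min_{m<n}d(r_m+s,\varepsilon_m\Gamma).$$
This function is continuous and periodic in each variable. It is positive because finitely many nowhere dense sets cannot cover an interval. Hence it has a minimum $2\delta_n>0$. Set
$$d_n(x)=\min_{m<n}d(u_m(x),\varepsilon_m\Gamma),\qquad b_n=\min\{1,d_n/\delta_n\},$$
and choose $0<\varepsilon_n<\min\{\delta_n,2^{-n}\}$ with $\varepsilon_n\operatorname{Lip}(b_n)\le2^{-n}$.

For all $n$ let
$$\varphi_n(x)=\varepsilon_nb_n(x)\,\theta(u_n(x)/\varepsilon_n),\qquad F_n=\{x:u_n(x)\in\varepsilon_n\Gamma,\ b_n(x)>0\},$$
and let $W_n=2^{-n}B_{X'}\cap\operatorname{span}\{u_1,\dots,u_n\}$. If $m<n$, then $b_n$ vanishes on $F_m$, so the sets $F_n$ are disjoint. The subgradients of $b_n$ lie in $\operatorname{span}\{u_1,\dots,u_n\}$, and (a) follows from the product rule.

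For (b), choose $s'\in[0,1/n]$ with $d_n(a+s'v)\ge2\delta_n$. The function $s\mapsto d_n(a+sv)$ is 1-Lipschitz, so $b_n(a+sv)=1$ when $|s-s'|\le\delta_n$. There is $s\in[s',s'+\varepsilon_n)$ with $(u_n(a)+s)/\varepsilon_n\in s_0+\mathbb Z$. At this point the derivative is 1. □

**THEOREM 2.** *Let $X$ be any Banach space and let $Y$ lack the Schur property. The following are equivalent.*

*(i) Every locally Lipschitz $f:X\to Y$ is compactly Lipschitzian at each point at which it is weak\* closed.*

*(ii) Every Lipschitz weak\* closed $f:X\to Y$ is compactly Lipschitzian at one point at least.*

*(iii) $B_{X'}$ is weak\* sequentially compact and $Y$ is a Gelfand–Phillips space.*

**PROOF:** Theorem 1 shows that (iii) implies (i), and (i) plainly implies (ii). Suppose that (iii) fails. We choose $(u_n)$ and $v$ as in Lemma 1, together with a normalised weakly null sequence $(y_n)$ in $Y$.

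*Case A: $Y$ is not Gelfand–Phillips.* Every sequence in a limited set has a weakly Cauchy subsequence [4]. Hence $Y$ contains a limited, uniformly separated, weakly Cauchy sequence. Its normalised consecutive differences form a limited weakly null sequence $(y_n)$. Take $u_n=u$ for all $n$, where $u(v)=1$.

*Case B: $B_{X'}$ is not weak\* sequentially compact.* Take a bounded sequence $(u_n)$ with no weak* convergent subsequence. It is not weak* null, so along a subsequence $u_n(v)\to1$ for some $v$. Dividing by $u_n(v)$, we may assume that $u_n(v)=1$, and there is still no weak* convergent subsequence. Since $Y$ is not a Schur space, it contains a normalised weakly null sequence $(y_n)$.

In both cases the Bessaga–Pełczyński selection principle lets us assume that $(y_n)$ is basic. With the functions of Lemma 1, define
$$f(x)=\sum_n\varphi_n(x)y_n.$$

Let $M=1+\sup_n\|u_n\|$ and $\lambda\in Y'$. The sets $F_n$ are disjoint, so Lemma 1(a) bounds the subgradients of any finite sum $\sum_{n\in I}\lambda(y_n)\varphi_n$ by $M\max_{n\in I}|\lambda(y_n)|$. The mean value theorem and passage to the limit give
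$$\operatorname{Lip}\Big(\sum_{n>N}\lambda(y_n)\varphi_n\Big)\le M\sup_{n>N}|\lambda(y_n)|\qquad(N\ge0). \tag{3}$$
In particular, $f$ is Lipschitz.

Fix $a\in X$. By Lemma 1(b) there are $x_n\to a$ and $0<t_n\to0$ with $q_{\varphi_n}(x_n,t_n;v)\ge1/2$ for $n\ge2$. The coefficient functionals $y_n'$ on $Y_0=\overline{\operatorname{span}}\{y_n\}$ are bounded and tend to zero pointwise, hence uniformly on compact subsets of $Y_0$. But $y_n'(q_f(x_n,t_n;v))\ge1/2$. So $f$ is not compactly Lipschitzian at $a$.

It remains to prove closedness. In Case A, (3) shows that $\operatorname{Lip}(\mu_if)\to0$ for every weak* null sequence $(\mu_i)$. Thus $f$ is $w^*$-strictly Lipschitzian and Theorem 1 applies.

In Case B, let $n(x)$ be the index with $x\in F_{n(x)}$, and put $n(x)=1$ if there is none. The set
$$W_\lambda=\Big\{\sum_n\lambda(y_n)\omega_n:\omega_n\in W_n\Big\}$$
is norm compact, being a continuous image of $\prod_nW_n$. Apply the sum rule to the first $N$ terms of $\lambda f$ and the remainder. Since $\lambda(y_n)\to0$, letting $N\to\infty$ and using (3) gives
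$$\partial(\lambda f)(x)\subseteq[-1,1]\lambda(y_{n(x)})u_{n(x)}+W_\lambda. \tag{4}$$
Also $\lambda(y_n)u_n\to0$ in norm, so $\bigcup_x\partial(\lambda f)(x)$ is relatively norm compact for each fixed $\lambda$.

Take sequences as in the definition of closedness at $a$, and put $\mu_i=\lambda_i-\lambda$ and $n_i=n(x_i)$. By the sum rule and (4),
$$w_i=p_i+c_iu_{n_i}+r_i,$$
where
$$p_i\in\partial(\lambda f)(x_i),\qquad|c_i|\le|\mu_i(y_{n_i})|,\qquad\|r_i\|\le\sum_n2^{-n}|\mu_i(y_n)|\to0.$$
Along a subsequence, $c_i\to c$ and $p_i\to p\in\partial(\lambda f)(a)$ in norm. Suppose that $c\ne0$. Since $(\mu_i)$ is weak* null, we must have $n_i\to\infty$. Then $u_{n_i}\xrightarrow{w^*}(w-p)/c$, contrary to the choice of $(u_n)$. Hence $c=0$ and $w=p\in\partial(\lambda f)(a)$. Thus (ii) fails in both cases. □

**EXAMPLE.** Case A gives a Lipschitz mapping $\mathbb R\to\ell_\infty$ which satisfies the conditions of Theorem 1 at every point and is compactly Lipschitzian at none.

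If $B_{X'}$ is not weak* sequentially compact, for instance if $X=\ell_\infty$, Case B gives a weak* closed mapping $X\to\ell_2$ which is nowhere $w^*$-strictly Lipschitzian. Thus the assumption on $X$ in the last assertion of Theorem 1 cannot be weakened. By that theorem, closedness of this mapping can be destroyed at any chosen point by a Lipschitz perturbation with one dimensional range. □

We turn to Schur spaces. For a family $\mathcal F$ of bounded sequences in $Y$, let $Z(\mathcal F)\subseteq Y''$ be the set of all weak* cluster points of members of $\mathcal F$.

**DEFINITION:** The family $\mathcal F$ is *admissible* if every weak* null sequence in $Y'$ which converges pointwise on $Z(\mathcal F)$ converges to zero there. The space $Y$ has the *Cauchy–Schur property* if every member of every admissible family is relatively norm compact.

The weakly null sequences form an admissible family, so this property implies the Schur property. Examples are given in Corollary 1.

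We shall need two classical facts.

**(S)** (Simons [18].) Let $(g_k)$ be a uniformly bounded sequence of real functions on a set $D$. Suppose that $\sum\beta_kg_k$ attains its supremum whenever $\beta_k\ge0$ and $\sum\beta_k=1$. Then
$$\sup_D\limsup_kg_k\ge\inf\{\sup_Dg:g\in\operatorname{co}\{g_k\}\}.$$

**(G)** If $(\nu_i)$ converges weak* in $\ell_\infty'$ and $(\xi_i)$ is weakly null in $\ell_\infty$, then $\nu_i(\xi_i)\to0$. This combines the Grothendieck and Dunford–Pettis properties of $\ell_\infty$.

The next lemma is a linearisation in the spirit of Ralph [17] and Páles and Zeidan [15].

**LEMMA 2.** *Let $z\in Y''$ be a weak\* cluster point of a quotient sequence $q_n=q_f(x_n,t_n;v)$ at $a$. There is a linear mapping $T:Y'\to X'$ such that $T\lambda\in\partial(\lambda f)(a)$ and $(T\lambda)(v)=z(\lambda)$ for all $\lambda\in Y'$.*

**PROOF:** Choose a free ultrafilter $\mathcal U$ along which $q_n\to z$ weak*, and let $L$ be a Lipschitz constant of $f$ near $a$. Let $E\subseteq X$ be a nonzero finite dimensional subspace containing $v$. Take a smooth probability density $\rho_n$ on $E$ supported in the ball of radius $t_n/n$, and define
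$$g_n(e)=\int_Ef(x_n+e+e')\rho_n(e')\,de',\qquad A_{E,n}=\int_0^1g_n'(st_nv)\,ds.$$
Here $g_n:E\to Y$ is continuously differentiable and $A_{E,n}:E\to Y$ is linear. Since $A_{E,n}v=t_n^{-1}[g_n(t_nv)-g_n(0)]$, we have $\|A_{E,n}v-q_n\|\le2L/n$ for large $n$. For $u\in E$ and large $n$, Fatou's lemma gives
$$\lambda(A_{E,n}u)\le\sup\{(\lambda f)^\circ(x,u):\|x-x_n\|\le t_n\|v\|+t_n/n\}.$$
Hence the bilinear form $B_E(\lambda,u)=\lim_{\mathcal U}\lambda(A_{E,n}u)$ satisfies
$$B_E(\lambda,u)\le(\lambda f)^\circ(a,u)\le L\|\lambda\|\|u\|,\qquad B_E(\lambda,v)=z(\lambda).$$
Define $(T\lambda)(u)$ as the limit of $B_E(\lambda,u)$ along an ultrafilter containing the tails of the directed set of subspaces $E$. □

**THEOREM 3.** *For a Banach space $Y$ the following are equivalent.*

*(i) For every Banach space $X$, every locally Lipschitz $f:X\to Y$ is compactly Lipschitzian at each point at which it is weak\* closed.*

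*(ii) For every Banach space $X$, every Lipschitz weak\* closed $f:X\to Y$ is compactly Lipschitzian at every point.*

*(iii) $Y$ has the Cauchy–Schur property.*

**PROOF:** Clearly (i) implies (ii).

*(iii) implies (i).* Let $f$ be weak* closed at $a$. It suffices to show that the family $\mathcal F$ of all its quotient sequences at $a$ is admissible. Let $(\mu_i)$ be weak* null and pointwise convergent on $Z(\mathcal F)$. Fix $z\in Z(\mathcal F)$, and take $v$ and $T$ as in Lemma 2.

For $u\in X$, let $Z_u$ be the set of weak* cluster points of quotient sequences in the direction $u$. It is bounded, and
$$(T\nu)(u)\le(\nu f)^\circ(a,u)=\max_{\zeta\in Z_u}\zeta(\nu)\qquad(\nu\in Y').$$
The maximum is attained at any cluster point of a quotient sequence realising $(\nu f)^\circ(a,u)$.

Suppose that $((T\mu_i)(u))$ is not Cauchy. There are $\varepsilon>0$ and differences $\nu_k=\mu_{i_k}-\mu_{j_k}$, with $i_k,j_k\to\infty$, such that $(T\nu_k)(u)\ge\varepsilon$. Every convex combination of the $\nu_k$ then has maximum at least $\varepsilon$ on $Z_u$. Since $\nu_k\to0$ pointwise on $Z_u$, this contradicts (S).

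Thus the bounded sequence $T\mu_i\in\partial(\mu_if)(a)$ converges weak*. By closedness its limit is zero. Hence $z(\mu_i)=(T\mu_i)(v)\to0$, as required.

*(ii) implies (iii).* Suppose that an admissible family $\mathcal F$ has a member $v=(v(n))$ which is not relatively compact. Let $Z$ be the norm closed linear span of $Y\cup Z(\mathcal F)$ in $Y''$. Let $X$ consist of the bounded sequences $x=(x(n))$ in $Y$ whose weak* cluster points all lie in $Z$, with the supremum norm.

Limits along ultrafilters are linear and contractive, so $X$ is a Banach space. It contains $\mathcal F$ and the constant sequences. It is stable under taking subsequences and under multiplication by elements of $\ell_\infty$. For $m\in\ell_\infty'$ and $\lambda\in Y'$ define $m\otimes\lambda\in X'$ by
$$(m\otimes\lambda)(x)=m(\lambda\circ x).$$
Write $e_n\in\ell_\infty'$ for the $n$th coordinate functional.

Fix a unit vector $b\in X$, and put $a_n=2^{-n}b$ and $r_n=2^{-n-2}$. The closed balls $B_n$ with centres $a_n$ and radii $r_n$ are disjoint. They omit zero and accumulate only there. Define
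$$\psi_n(t)=\min\{1,\max\{0,n^{-1}\log(r_n/t)\}\}\quad(t>0),\qquad\psi_n(0)=1,$$
$$f_n(x)=\psi_n(\|x-a_n\|)\,(x-a_n)(n),\qquad f=\sum_nf_n.$$
The function $\psi_n$ equals 1 near zero, and its subgradients at $t>0$ have modulus at most $1/(nt)$. The product rule therefore gives
$$\partial(\lambda f_n)(x)\subseteq[0,1]\,e_n\otimes\lambda+n^{-1}\|\lambda\|B_{X'}. \tag{5}$$
Off $B_n$ this subgradient is $\{0\}$. So finite sums of the $f_n$, and hence $f$, are 2-Lipschitz.

For small $t$ we have $q_f(a_n,t;v)=v(n)$. Thus $f$ is not compactly Lipschitzian at zero. Near any other point, $f$ is the product of a real Lipschitz function and a continuous affine mapping. It is therefore compactly Lipschitzian, and weak* closed, at such points. We show that it is also weak* closed at zero.

First,
$$(\lambda f)^\circ(0,x)=\max\{0,\limsup_n\lambda(x(n))\}.$$
The upper bound follows from (5) and the mean value theorem, since for each $N$ we have $f=\sum_{n\ge N}f_n$ near zero. The lower bound follows by taking difference quotients at $a_n$ and at $-a_n$.

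Let $\mathcal M$ be the weak* compact convex set of positive functionals on $\ell_\infty$ which vanish on $c_0$ and have norm at most one. Its support function is $\alpha\mapsto\max\{0,\limsup_n\alpha(n)\}$. Consequently
$$\partial(\lambda f)(0)=\{m\otimes\lambda:m\in\mathcal M\}. \tag{6}$$
In particular, this set contains zero.

Take $x_i\to0$, $\lambda_i\xrightarrow{w^*}\lambda$ and $w_i\xrightarrow{w^*}w$ with $w_i\in\partial(\lambda_if)(x_i)$. After passing to a subsequence there are two possibilities.

The first is that $x_i\in B_{n_i}$ with $(n_i)$ strictly increasing. By (5) there are $c_i\in[0,1]$ such that
$$c_i\lambda_i(x(n_i))\to w(x)\qquad(x\in X).$$
Apply this also to $\alpha x$, where $\alpha\in\ell_\infty$ satisfies $\alpha(n_i)=(-1)^i$. The displayed sequence still converges after multiplication by $(-1)^i$, so its limit is zero. Thus $w=0\in\partial(\lambda f)(0)$.

The second is that no $x_i$ lies in any $B_n$. Then either $x_i=0$ or $w_i=0$, so $w_i=m_i\otimes\lambda_i$ with $m_i\in\mathcal M$. We may assume that $\|m_i\|\to c$. If $c=0$, then $w=0$, so suppose that $c>0$.

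Given $z\in Z(\mathcal F)$, a diagonal choice gives a subsequence $x$ of a member of $\mathcal F$ such that $\lim_n\lambda_i(x(n))=z(\lambda_i)$ for every $i$. Then
$$w_i(x)=\|m_i\|\,z(\lambda_i),$$
so $(z(\lambda_i))$ converges. By admissibility, $\mu_i=\lambda_i-\lambda$ tends to zero pointwise on $Z(\mathcal F)$, and hence on $Z$.

Now fix any $x\in X$ and put $\xi_i=\mu_i\circ x$. Regarded in $\ell_\infty=C(\beta\mathbb N)$, this sequence is bounded and pointwise null. It is therefore weakly null.

If $\lambda\ne0$, choose $y\in Y$ with $\lambda(y)=1$. For $\alpha\in\ell_\infty$ we have $w_i(\alpha y)=m_i(\alpha)\lambda_i(y)$, so $(m_i)$ converges weak* to some $m\in\mathcal M$. By (G),
$$w_i(x)=m_i(\lambda\circ x)+m_i(\xi_i)\to(m\otimes\lambda)(x).$$
Hence $w\in\partial(\lambda f)(0)$ by (6).

If $\lambda=0$, the functionals $\nu_i(\alpha)=w_i(\alpha x)=m_i(\alpha\xi_i)$ converge weak* on $\ell_\infty$. The Cauchy–Schwarz inequality and (G) give
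$$|w_i(x)|^2=|m_i(\xi_i)|^2\le m_i(\xi_i^2)=\nu_i(\xi_i)\to0.$$
Hence $w=0$. Thus $f$ is weak* closed everywhere, and (ii) fails. □

**REMARK.** The proof that (iii) implies (i) used closedness only for the constant sequence $x_i=a$. For range spaces with the Cauchy–Schur property, sequential weak* closedness of $\lambda\to\partial(\lambda f)(a)$ therefore already implies joint closedness at $a$.

A Banach space $W$ has *property (X)* of Godefroy and Talagrand [9] if an element $z\in W''$ must lie in $W$ whenever
$$z\Big(w^*\text{-}\sum_k\nu_k\Big)=\sum_kz(\nu_k)$$
for every weakly unconditionally Cauchy series $\sum\nu_k$ in $W'$. All separable L-embedded spaces have this property [16], including $\ell_1$ and $L_1[0,1]$.

**COROLLARY 1.** *The conditions of Theorem 3 hold for every Schur subspace of a space with property (X), and in particular for $\ell_1$. They fail for every infinite dimensional space with weakly sequentially complete dual, and hence for some separable Schur space.*

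**PROOF:** Let $Y$ be a closed Schur subspace of a space $W$ with property (X), and let $\mathcal F$ be admissible in $Y$. Restricting functionals shows that $\mathcal F$ is admissible in $W$. The weak* tails of a weakly unconditionally Cauchy series in $W'$ form a sequence which is weak* null and weakly Cauchy. They therefore tend to zero on $Z(\mathcal F)$, and property (X) gives $Z(\mathcal F)\subseteq W$. Each member of $\mathcal F$ is thus relatively weakly compact in $W$, and so in $Y$. By the Schur property it is relatively norm compact.

Suppose next that $Y'$ is weakly sequentially complete, and let $\mathcal F$ contain all bounded sequences in $Y$. Given a sequence $(\mu_i)$ in $Y'$, Goldstine's theorem shows that each $z\in Y''$ agrees on all the $\mu_i$ with some element of $Z(\mathcal F)$. A weak* null sequence converging on $Z(\mathcal F)$ is therefore weakly Cauchy, and hence weakly null. So $\mathcal F$ is admissible, and the Cauchy–Schur property fails if $\dim Y=\infty$. Bourgain and Delbaen [3] constructed an infinite dimensional separable Schur space with weakly sequentially complete dual. □

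## 2. APPLICATION TO OPTIMISATION

Consider the problem
$$\text{(P)}\qquad\text{Minimise }h(x)\quad\text{subject to }-f(x)\in S,\ x\in C.$$
Here $h:X\to\mathbb R$ and $f:X\to Y$ are locally Lipschitz, $C$ is closed, and $S$ is a closed convex cone with nonempty interior and dual cone $S^*$. Let $T_C(a)$ and $N_C(a)$ be Clarke's tangent and normal cones. The Fritz John conditions at $a$ require a nonzero pair $(\tau,\lambda)\in\mathbb R_+\times S^*$ with
$$0\in\tau\partial h(a)+\partial(\lambda f)(a)+N_C(a),\qquad\lambda f(a)=0. \tag{7}$$

Rules of this kind are known for compactly Lipschitzian constraints [6, 8]. We include a proof of the form needed here.

**LEMMA 3.** *If $a$ is a local solution of (P) and $f$ is compactly Lipschitzian at $a$, then (7) holds.*

**PROOF:** Fix $e\in\operatorname{int}S$. The set
$$\Omega=\{(\tau,\lambda)\in\mathbb R_+\times S^*:\tau+\lambda(e)=1\}$$
is nonempty, convex and weak* compact. For $\omega=(\tau,\lambda)$ put $l_\omega=\tau(h-h(a))+\lambda f$. Then $l_\omega(a)\le0$ for $\omega\in\Omega$. By optimality and separation, the locally Lipschitz function $G=\max_\Omega l_\omega$ is nonnegative on $C$ near $a$.

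Fix $\varepsilon>0$ and a finite dimensional subspace $E\subseteq X$. Let $D=\{v\in T_C(a)\cap E:\|v\|\le1\}$. Since $d(a+tv,C)=o(t)$ uniformly on this compact set, there is $t\in(0,\varepsilon)$ with $G\ge-\varepsilon t$ on $a+tD$. By compactness, choose $\omega_1,\dots,\omega_N\in\Omega$ with $\max_jl_{\omega_j}\ge-2\varepsilon t$ there. Take $\eta>0$ with $\eta\log N\le\varepsilon t$ and put
$$H=\eta\log\sum_j\exp(l_{\omega_j}/\eta).$$
Then $H(a)\le\varepsilon t$, and $H\ge-2\varepsilon t$ on $a+tD$. A minimiser $x$ of $H+4\varepsilon\|\cdot-a\|$ on $a+tD$ consequently satisfies $\|x-a\|\le3t/4$.

Put $p_j=\exp((l_{\omega_j}(x)-H(x))/\eta)$ and $\omega=(\tau,\lambda)=\sum p_j\omega_j\in\Omega$. Then
$$l_\omega(x)=H(x)+\eta\sum_jp_j\log p_j\ge-3\varepsilon t. \tag{8}$$
For $v\in T_C(a)\cap E$ and small $s>0$, we have $x+sv\in a+tD$ and
$$H(x+sv)-H(x)=l_\omega(x+sv)-l_\omega(x)+o(s).$$
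Minimality gives
$$\tau h^\circ(x,v)+(\lambda f)^\circ(x,v)\ge-4\varepsilon\|v\|. \tag{9}$$

Let $E$ increase and $\varepsilon\downarrow0$, and pass to a subnet on which $\omega$ converges weak* to $(\bar\tau,\bar\lambda)\in\Omega$. Then $x\to a$, and (8) gives $\bar\lambda f(a)=0$. By (1),
$$(\lambda f)^\circ(x,v)\le\max_{K(v)}\lambda+o(1)$$
uniformly for bounded $\lambda$. Also $\max_{K(v)}\lambda=(\lambda f)^\circ(a,v)$ is weak* continuous on bounded sets, since $K(v)$ is compact. Thus (9) yields
$$\bar\tau h^\circ(a,v)+(\bar\lambda f)^\circ(a,v)\ge0\qquad(v\in T_C(a)).$$
The sum rule of convex analysis now gives (7). □

**DEFINITION:** The pair $(X,Y)$ has the *multiplier property* if, for every problem (P) on these spaces, (7) holds at each local solution at which $f$ is weak* closed.

**THEOREM 4.** *(a) If $Y$ has the Cauchy–Schur property, then $(X,Y)$ has the multiplier property for every $X$.*

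*(b) If $B_{X'}$ is weak\* sequentially compact, then $(X,Y)$ has the multiplier property if and only if $Y$ is Gelfand–Phillips.*

*(c) The pair $(\ell_\infty,c_0)$ does not have the multiplier property.*

**PROOF:** Part (a) and the sufficiency in (b) follow from Lemma 3 together with Theorems 3 and 1 respectively.

For the negative assertions write $Y=\mathbb R\times Y_1$, up to isomorphism. Suppose that we have $u\in X'$ and $v\in X$ with $u(v)=1$, a number $\gamma>0$, and a Lipschitz weak* closed mapping $g:X\to Y_1$ such that
$$g(0)=0,\qquad\partial(\mu g)(0)=\{0\}\ \ (\mu\in Y_1'),\qquad\|g(tv)\|\ge2\gamma t\ \ (0<t\le1). \tag{10}$$
Take
$$h=-u,\qquad f=(-\gamma u,g),\qquad C=\mathbb Rv,\qquad S=\{(r,y):\|y\|\le r\}.$$
Then $f$ is weak* closed, and zero is an isolated feasible point, hence a local solution. If (7) holds there with $\lambda=(\rho,\mu)\in S^*$, evaluation at $v$ gives $\tau+\gamma\rho=0$. Since $\rho\ge\|\mu\|$, all the multipliers vanish. It therefore suffices to construct $g$.

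Choose a $C^1$ function $\beta$ supported in $[1/2,4]$ with $\beta(t)=t$ on $[1,2]$, and put $\theta_n(t)=2^{-n}\beta(2^nt)$. Each $\theta_n$ vanishes near zero, and $\sum_n|\theta_n'|\le4\|\beta'\|_\infty$. For every $t\in(0,1]$ some $n\ge1$ satisfies $\theta_n(t)=t$.

If $Y$ is not Gelfand–Phillips, neither is $Y_1$. As in Case A of Theorem 2, choose a limited, normalised, weakly null basic sequence $(y_n)$ in $Y_1$. For any $u,v$ with $u(v)=1$, set
$$g(x)=\sum_n\theta_n(u(x))y_n.$$
The tail of $\mu g$ after $N$ terms has Lipschitz constant at most $4\|\beta'\|_\infty\|u\|\sup_{n>N}|\mu(y_n)|$. Taking $N=0$ shows that $g$ is Lipschitz and $w^*$-strictly Lipschitzian, hence weak* closed. Letting $N\to\infty$ gives $\partial(\mu g)(0)=\{0\}$. The coefficient functionals of $(y_n)$ are uniformly bounded, which gives the last condition in (10). This completes (b).

For (c), take $X=\ell_\infty$, $Y_1=c_0$, $v=(1,1,\dots)$ and $u(x)=x(1)$. Define the Lipschitz mapping
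$$g(x)=(\theta_n(x(n)))_n.$$
For $\mu\in\ell_1$, the function $\mu g$ is continuously differentiable with derivative $(\mu(n)\theta_n'(x(n)))_n\in\ell_1$. Thus (10) holds with $\gamma=1/2$. A sequence of elements of $\ell_1$ converging weak* in $\ell_\infty'$ is weakly Cauchy in $\ell_1$, and so converges in norm by Schur's theorem. Passing to the limit in each coordinate shows that $g$ is weak* closed. □

**REMARK.** Part (c) shows that [7, Theorem 3], stated for arbitrary $X$ and separable $Y$ under sequential closedness, needs a further hypothesis. The same is true of the chain rule [7, Theorem 2], whose proof extracts a weak* convergent subsequence in $X'$. Indeed, the mapping in (c) satisfies $\partial(\mu g)(0)=\{0\}$ for all $\mu$, whereas $\|g(\cdot)\|^\circ(0,v)\ge1$. Both statements are valid if $B_{X'}$ is weak* sequentially compact. The closedness theorem [7, Theorem 1] is unaffected.

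**CONCLUSION.** For locally Lipschitz mappings between arbitrary Banach spaces, the $w^*$-strictly Lipschitzian property is the exact condition for weak* closedness to persist under compactly Lipschitzian perturbations. Whether closedness alone gives the compactly Lipschitzian property depends on both spaces. We have decided this for all pairs with a range that is not a Schur space, and have identified the ranges for which it holds on every domain. For the remaining Schur ranges it holds on domains with weak* sequentially compact dual ball and fails on some other domain. A description of all the good domains for those ranges is not obtained here.

## REFERENCES

[1] M. Bachir, G. Flores and S. Tapia-García, 'Compact and limited operators', arXiv:1910.07362.

[2] J.M. Borwein, M. Fabian and J. Vanderwerff, 'Locally Lipschitz functions and bornological derivatives', arXiv:math/9302211.

[3] J. Bourgain and F. Delbaen, 'A class of special $\mathcal L_\infty$ spaces', *Acta Math.* **145** (1980), 155–176.

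[4] J. Bourgain and J. Diestel, 'Limited operators and strict cosingularity', *Math. Nachr.* **119** (1984), 55–58.

[5] F.H. Clarke, *Optimization and nonsmooth analysis* (Wiley, New York, 1983).

[6] B. El Abdouni and L. Thibault, 'Lagrange multipliers for Pareto nonsmooth programming problems in Banach spaces', *Optimization* **26** (1992), 277–285.

[7] B.M. Glover, 'Locally compactly Lipschitzian mappings in infinite dimensional programming', *Bull. Austral. Math. Soc.* **47** (1993), 395–406.

[8] B.M. Glover and B.D. Craven, 'A Fritz John optimality condition using the approximate subdifferential', *J. Optim. Theory Appl.* **82** (1994), 253–265.

[9] G. Godefroy and M. Talagrand, 'Nouvelles classes d'espaces de Banach à prédual unique', *Séminaire d'Analyse Fonctionnelle* (École Polytechnique, 1980–1981).

[10] A.D. Ioffe, 'Directional compactness, scalarization and nonsmooth semi-Fredholm mappings', *Nonlinear Anal.* **29** (1997), 201–219.

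[11] A. Jourani and L. Thibault, 'The approximate subdifferential of composite functions', *Bull. Austral. Math. Soc.* **47** (1993), 443–455.

[12] W. Mao and J.J. Ye, 'Directional subdifferentials of the value function in Asplund spaces', arXiv:2608.20241.

[13] B.S. Mordukhovich, *Variational analysis and generalized differentiation I* (Springer, Berlin, 2006).

[14] H.V. Ngai, D.T. Luc and M. Théra, 'Extensions of Fréchet $\varepsilon$-subdifferential calculus and applications', *J. Math. Anal. Appl.* **268** (2002), 266–290.

[15] Zs. Páles and V. Zeidan, 'Co-Jacobian for Lipschitzian maps', *Set-Valued Var. Anal.* **18** (2010), 57–78.

[16] H. Pfitzner, 'Separable L-embedded Banach spaces are unique preduals', *Bull. London Math. Soc.* **39** (2007), 1039–1044.

[17] D. Ralph, *Rank-1 support functionals and the generalized Jacobian, piecewise linear homeomorphisms*, Ph.D. Thesis (University of Wisconsin, Madison, 1990).

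[18] S. Simons, 'A convergence theorem with boundary', *Pacific J. Math.* **40** (1972), 703–708.

[19] L. Thibault, 'Subdifferentials of compactly Lipschitzian vector-valued functions', *Ann. Mat. Pura Appl.* **125** (1980), 157–192.

[20] L. Thibault, 'On compactly Lipschitzian mappings', in *Recent advances in optimization*, Lecture Notes in Econom. and Math. Systems **452** (Springer, Berlin, 1997), 356–364.
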